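\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}[1]{\|#1\|_2}
\newcommand{\fn}[1]{\|#1\|_*}
\newcommand{\ino}[1]{\|#1\|_\infty}

\title{A Sharp Square-Root Barrier for\\ Nonlinear Embedding with Signed Circulant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear embedding multiplies a point of $\R^n$ by a random matrix and applies a function to each coordinate. With a Gaussian matrix, $k\sim\delta^{-2}\log N$ samples embed $N$ points with distortion $\delta$ for every bounded nonlinearity. We show that a Gaussian circulant matrix with random column signs and randomly selected rows shares this property up to $\log N\sim\delta\sqrt n$ and no further. Here $n$ is a power of two and $n^{-1/2}\log n\lesssim\delta\le1/20$. The counterexample is an explicit set of unit vectors. For one-bit universal quantization or Fourier features of frequency $\omega\ge n$, it has $\log N\lesssim\delta\sqrt n+\delta^2n/\log\omega$, and the embedding fails with high probability even if all $n$ rows are used. This size is optimal up to a constant when $\log\omega\ge\delta\sqrt n$, and up to a factor $\log^4n$ when $\log\omega\ge\delta^{-2}\log^2n$. We also give two ways around the barrier. A randomized Hadamard layer allows $\log N\sim\delta^2n/\log^6n$ for every bounded nonlinearity. Randomly perturbing the signs by at most $1/n$ allows $\log N\sim\delta^4n/\log^6n$ for the two periodic nonlinearities, at every frequency.
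\end{abstract}

\section{Introduction}
Many randomized data representations have the form $x\to f(Ax)$, where $A\in\R^{k\times n}$ is random and $f$ acts on each coordinate, possibly after a random shift called a dither. Two points are then compared through the Hamming distance or the inner product of their images. To treat these cases together, fix a measurable \emph{comparison function} $\psi:\R^2\times[0,2\pi)\to[0,1]$ and let $\xi_1,\dots,\xi_k$ be independent and uniform on $[0,2\pi)$. The \emph{distortion} of $A$ on a finite set $T$ of unit vectors is
\[
\Delta_\psi(A,T)=\max_{x,x'\in T}\Big|\frac1k\sum_{i=1}^k\psi\big((Ax)_i,(Ax')_i,\xi_i\big)-\E\,\psi(\mathbf g^*x,\mathbf g^*x',\xi_1)\Big|,
\]
where $\mathbf g\in\R^n$ is a standard Gaussian vector. The usual binary embedding of angles corresponds to $\psi(a,b,\xi)=1\{\sgn a\ne\sgn b\}$. If $A$ has independent standard normal entries and $|T|=N$, Hoeffding's inequality gives distortion $\delta$ with $k\sim\delta^{-2}\log N$ samples, regardless of $\psi$.

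We ask how much of this survives for the two fast matrices
\[
A=RC_hD_r\qquad\text{and}\qquad A_H=RC_hD_rHD_b .
\]
Their factors are independent and are defined as follows.
\begin{itemize}
\item $R$ keeps $k$ of the $n$ coordinates, sampled uniformly without replacement.
\item $C_h$ is cyclic convolution with a standard Gaussian vector $h$.
\item $D_r$ and $D_b$ are diagonal, with diagonals $r$ and $b$. The entries of $b$ are independent Rademacher signs. We call $r$ the modulation and specify it in each result.
\item $H$ is the orthogonal Hadamard matrix.
\end{itemize}
Oymak \cite{oymak} studied both maps for the sign nonlinearity and Gaussian $r$. His guarantees use $k\sim\delta^{-3}\log N$ samples, and they need $\log N\lesssim n^{1/3}$ for arbitrary sets and $\log N\lesssim\sqrt n$ for maximally incoherent ones. He asked whether $\sqrt n$ is a real bottleneck, and he proposed three further improvements: taking $r$ to be Rademacher, discarding the Hadamard layer, and allowing a general nonlinearity. We show that once all three are made, $\sqrt n$ is a real bottleneck. The obstruction is nonlinear, since at fixed distortion the same matrix preserves Euclidean distances up to $\log N\sim n/\mathrm{polylog}\,n$ \cite{kmr,kw}.

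\medskip
\noindent{\bf Contributions:} Our main result is a set on which $A$ fails for every sign vector $r$. It applies to two standard periodic nonlinearities and has $\log N\lesssim\delta\sqrt n$ when their frequency $\omega$ satisfies $\log\omega\ge\delta\sqrt n$. The mechanism is a resonance. A set of $2^s$ vectors can anticipate the signs on a subgroup of order $s$, which leaves only $n/s$ distinct outputs. Among exponentially many rescalings of these outputs, one is then biased towards multiples of the period.

Our second result shows that the example cannot be improved much. No nonlinearity fails below a constant multiple of $\delta\sqrt n$. Moreover, for the two periodic nonlinearities at fixed $\delta$, a failure near $\sqrt n$ requires $\log\omega\ge\sqrt n/\mathrm{polylog}\,n$, so the very high frequency in the example is unavoidable. Our third result shows that the barrier disappears if we keep the Hadamard layer or, for the periodic nonlinearities, if we give the modulation a density. The example concerns oscillating nonlinearities, and we claim no such barrier for the sign function.

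\subsection{Related Literature}
We group earlier work by the kind of guarantee it provides.

\noindent$\bullet$ {\bf Circulant binary embedding:} The signed circulant map was analyzed by Yu et al.\ \cite{yu} and by Dirksen and Stollenwerk \cite{ds}. Dirksen, Mendelson and Stollenwerk \cite{dms} reached $\log N\sim n/\mathrm{polylog}\,n$ at fixed distortion with a double circulant matrix, both for dithered signs and for embedding into $\ell_1$. Their idea that two layers spread out the Fourier transform of every data point underlies our Theorem \ref{thm:remove}(a), which covers all bounded measurable comparison functions.

\noindent$\bullet$ {\bf Other nonlinearities:} Fourier features are due to Rahimi and Recht \cite{rr}, and universal quantization to Boufounos \cite{bouf,brm}. Yu et al.\ \cite{yu2} compute Fourier features with signed circulant matrices. Concentration bounds for structured nonlinear maps appear in \cite{fastfood,cf}. Cherapanamjeri and Nelson \cite{cn} proved uniform bounds for stacked Hadamard transforms by conditioning on coordinates in order of magnitude. The number of blocks they need is quadratic in the diameter of the data, which plays the role of our $\omega$. Our chaining argument builds on their conditioning idea. It adds a smoothing step and a localized entropy bound, which reduce the dependence to $\log\omega$ in our setting.

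\noindent$\bullet$ {\bf Lower bounds:} Periodic inputs defeat a circulant matrix without column signs \cite{ds}. The unlikely event that random signs align on a subgroup drives lower bounds for fast Johnson--Lindenstrauss transforms \cite{fhl} and their one-bit versions \cite{smola}. We borrow both devices. Freksen and Larsen \cite{fl} bound the number of rows of a linear Toeplitz embedding from below, and Mahabadi, Silwal and Wagner \cite{msw} bound the output dimension of Gaussian kernel features. Our obstruction persists however many of the $n$ rows are kept. To our knowledge, no polynomial gap was known between the linear and nonlinear ranges of $\log N$ for the signed circulant matrix.

\section{Main results}
Throughout, $n$ is a power of two larger than an absolute constant, and $0<\delta\le1/20$. The letters $c,C$ denote positive absolute constants whose values may change.

\begin{definition}[Periodic comparison functions]\label{def:per}
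We say that $\psi$ is periodic with frequency $\omega$ if it is one of
\[
\psi(a,b,\xi)=1\{\sgn\cos(\omega a+\xi)\ne\sgn\cos(\omega b+\xi)\},\qquad
\psi(a,b,\xi)=\tfrac12\big(1-\cos(\omega(a-b))\big).
\]
\end{definition}
The first gives the Hamming distance between universally quantized codes. The second gives, up to an affine change, the Fourier feature estimate of the kernel $\exp(-\omega^2\tn{x-x'}^2/2)$. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $\psi$ be periodic with frequency $\omega\ge n$, let $\delta\ge n^{-1/2}\log n$, and put $L=\min\{\log\omega,\delta\sqrt n\}$. There is an explicit set $T$ of unit vectors with
\[
\log|T|\le C\max\Big\{\delta\sqrt n,\ \frac{\delta^2n}{\log\omega}\Big\}
\]
such that, for every $k\le n$ and every $r\in\{\pm1\}^n$, the matrix $A=RC_hD_r$ satisfies
\[
\Pro\big(\Delta_\psi(A,T)>\delta\big)\ge1-Ce^{-cL}-4e^{-\delta^2k/2}.
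\]
\end{theorem}

The positive results use the same number of samples as a Gaussian matrix.
\begin{condition}\label{cond}
$T$ is a fixed set of at most $N$ unit vectors, $N\ge n$, and $C\delta^{-2}\log N\le k\le n$ for a large enough constant $C$.
\end{condition}

\begin{theorem}\label{thm:upper}
Assume Condition \ref{cond} and let $r$ have independent Rademacher entries. Then $\Delta_\psi(A,T)\le\delta$ with probability at least $1-C/n$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\psi$ is arbitrary and $\log N\le c\delta\sqrt n$.
\item[(b)] $\psi$ is periodic with frequency $\omega\ge1$ and $\displaystyle\log N\le\frac{c\,\delta^2n}{(\log\omega+\delta^{-2}\log^2n)\log^4n}$.
\end{enumerate}
\end{theorem}

Suppose $\delta\ge Cn^{-1/2}\log n$. By part (a), Theorem \ref{thm:lower} is sharp up to a constant when $\log\omega\ge\delta\sqrt n$. By both parts together, it is sharp up to $C\log^4n$ when $\log\omega\ge\delta^{-2}\log^2n$.

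Our last theorem identifies the features of $A$ that cause the barrier. We call $r$ \emph{jittered} if its entries are independent and uniform on $\{t:1-1/n\le|t|\le1\}$.

\begin{theorem}\label{thm:remove}
Assume Condition \ref{cond}. Each of the following holds with probability at least $1-C/n$.
\begin{enumerate}
\item[(a)] If $\psi$ is arbitrary, $r$ has independent Rademacher or standard normal entries, and $\log N\le c\delta^2n/\log^6n$, then $\Delta_\psi(A_H,T)\le\delta$.
\item[(b)] If $\psi$ is periodic with any frequency $\omega>0$, $r$ is jittered, and $\log N\le c\delta^4n/\log^6n$, then $\Delta_\psi(A,T)\le\delta$.
\end{enumerate}
\end{theorem}

\section{Conclusions and Open Problems}
A guarantee for the signed circulant matrix that covers all bounded nonlinearities can reach $\log N\sim\delta\sqrt n$ and cannot go beyond it. In this generality, discarding the Hadamard layer costs a factor $\sqrt n/\mathrm{polylog}\,n$ in the range of $\log N$ at fixed distortion. For periodic nonlinearities of high frequency, exact signs are worse than jittered signs by a factor of the same kind. Several questions remain.
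\begin{itemize}
\item {\bf Prime dimensions:} The example needs a subgroup of $\Z_n$ of suitable order. Does the barrier for periodic nonlinearities persist when $n$ is prime?
\item {\bf Intermediate frequencies:} When $\log\omega\ll\delta\sqrt n$, our bounds differ by logarithmic factors, and for small $\omega$ also by a power of $\delta$. We do not know whether Theorem \ref{thm:lower} has the right order there.
\item {\bf Jitter and general nonlinearities:} The proof of Theorem \ref{thm:remove}(b) treats periodic functions of $A(x-x')$. Does jitter help for every comparison function?
\end{itemize}

Section \ref{sec:lower} proves Theorem \ref{thm:lower}. Sections \ref{sec:chain}--\ref{sec:final} prove the positive results, and standard tools are collected in Appendix \ref{app}. Coordinates are indexed by $\Z_n$, and $(C_hy)_i=(h*y)_i=\sum_jh_{i-j}y_j$. We write $\hat y_j=\sum_ly_le^{-2\pi\mathrm ijl/n}$, so that $\sum_j|\hat y_j|^2=n\tn y^2$. The norm $\fn y=\max_j|\hat y_j|$ is the spectral norm of $C_y$, and $*$-diameter means diameter in this norm. The letter $g$ denotes a standard normal scalar. We put $\bar\psi(a,b)=\E\,\psi(a,b,\xi_1)$.

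For periodic $\psi$ we have $\bar\psi(a,b)=\Lambda(\omega(a-b))$, where $\Lambda(t)$ is $\pi^{-1}\operatorname{dist}(t,2\pi\Z)$ or $(1-\cos t)/2$. Both profiles are $2\pi$-periodic and $1$-Lipschitz, take values in $[0,1]$, and have mean $1/2$ over a period. The mean of $\Lambda(t)\cos t$ is $-2/\pi^2$ or $-1/4$, so it is at most $-1/5$.

\section{Constructing a resonant point set}\label{sec:lower}
The first lemma finds a multiple of a random point of the torus at which the average of $\Lambda$ is too small. A second moment argument with classical Riesz products gives the right dependence on $\delta$.

\begin{lemma}\label{lem:riesz}
Let $U_1,\dots,U_m$ be independent and uniform on $[0,2\pi)$, and let $M$ be a positive integer. With probability at least $1-4e^{200\delta^2m}/M-2e^{-2\delta^2m}$, some integer $t\in(M,2M]$ satisfies
\[
\frac1m\sum_{i=1}^m\Lambda(tU_i)\le\frac12-3\delta .
\]
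\end{lemma}
\begin{proof}
Put $\gamma=20\delta\le1$ and $P_t=\prod_{i=1}^m(1+\gamma\cos(tU_i))\ge0$. By orthogonality of the cosines,
\[
\E P_t=1,\qquad \E P_tP_{t'}=1\ \ (t\ne t'),\qquad \E P_t^2=(1+\gamma^2/2)^m\le e^{200\delta^2m}.
\]
Chebyshev's inequality shows that $M^{-1}\sum_tP_t\ge1/2$ except with probability $4e^{200\delta^2m}/M$.

Let $B_t$ be the event that the desired inequality fails for $t$. Under the measure with density $P_t$, the variables $\Lambda(tU_i)$ are independent with mean at most $1/2-\gamma/5=1/2-4\delta$. Hoeffding's inequality gives $\E[P_t1_{B_t}]\le e^{-2\delta^2m}$. By Markov's inequality, $M^{-1}\sum_tP_t1_{B_t}<1/2$ except with probability $2e^{-2\delta^2m}$. When both estimates hold, some $B_t$ does not occur.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Note that $\log n\le L\le\delta\sqrt n$. Let $m$ be the largest power of two with $500\delta^2m\le L$. Then $2\le m\le n$ and $\delta^2m>L/1000$. Let $V\subset\Z_n$ be the subgroup of multiples of $m$, which has order $s=n/m$. For $\sigma\in\{\pm1\}^V$, extended by zero outside $V$, and for $0<a<1$, define
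\[
v(\sigma,a)=a\,s^{-1/2}\sigma+\sqrt{1-a^2}\,e_1 .
\]
This is a unit vector because $1\notin V$. Set $M=\lceil e^{L/2}\rceil$ and
\[
T=\Big\{v\Big(\sigma,\frac t{4M}\Big):\ \sigma\in\{\pm1\}^V,\ t=M+1,\dots,2M\Big\}.
\]
Since $L^2\le\delta^2n$, we have $\log|T|\le n/m+L\le1001\,\delta^2n/L$, as required.

Fix $r\in\{\pm1\}^n$ and let $\sigma$ be its restriction to $V$. Consider the points $x_t=v(\sigma,t/4M)$ and $x_t'=v(-\sigma,t/4M)$ of $T$. With $u=s^{-1/2}1_V$ and $\beta=\omega/(2M)$,
\[
\omega\,C_hD_r(x_t-x_t')=t\beta\,(h*u),\qquad \omega\tn{x_t-x_t'}=t\beta .
\]
The vector $h*u$ is constant on the $m$ cosets of $V$, and its values $G_1,\dots,G_m$ on them are independent standard normals. Hence
\begin{equation}\label{eq:full}
\frac1n\sum_{i\in\Z_n}\bar\psi\big((C_hD_rx_t)_i,(C_hD_rx_t')_i\big)=\frac1m\sum_{i=1}^m\Lambda(t\beta G_i).
\end{equation}
As $t$ is an integer, the right side depends only on the residues of $\beta G_i$ modulo $2\pi$. We have $M\le2\sqrt\omega$, so $\beta\ge\sqrt n/4$. By Lemma \ref{lem:tv}, the vector of residues is within total variation distance $2ne^{-n/32}$ of a uniform one. Lemma \ref{lem:riesz} now provides a $t$ for which \eqref{eq:full} is at most $1/2-3\delta$, except with probability
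\[
4e^{-L/10}+2e^{-L/500}+2ne^{-n/32}\le Ce^{-cL}.
\]
The least such $t$ depends only on $h$. By Lemma \ref{lem:sample}, the average of $\psi$ over the $k$ sampled rows for the pair $x_t,x_t'$ is therefore at most $1/2-2\delta$, except with probability $4e^{-\delta^2k/2}$. On the other hand, Lemma \ref{lem:tv} shows that the Gaussian value for this pair is
\[
\E\Lambda(t\beta g)\ge\tfrac12-2e^{-n/32}>\tfrac12-\delta .
\]
The distortion thus exceeds $\delta$. \qed

\begin{remark}
At constant distortion, choosing $h$ and the signs after seeing the data does not help. Let $m$ be a power of two within a factor $2$ of $\sqrt n$, let $M=200^m$, and suppose $\omega\ge10M$. Take the $e^{O(\sqrt n)}$ points $v(\sigma,t/2M)$ with $1\le t\le M$. For any $h\in\R^n$, Dirichlet's simultaneous approximation theorem gives a $t$ for which every coordinate of $t(\omega/M)(h*u)$ is within $2\pi/200$ of $2\pi\Z$. So for any $r\in\{\pm1\}^n$, some pair has $\bar\psi\le0.01$ in every row, although its Gaussian value exceeds $0.49$.
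\end{remark}

\section{Chaining for periodic nonlinearities}\label{sec:chain}
In this section and the next, $\psi$ is periodic, Condition \ref{cond} holds, and $r$ is Rademacher or jittered. Define
\[
X=\{\omega(x-x'):x,x'\in T\},\quad Y=D_rX,\quad F(y)=\frac1n\sum_i\Lambda((h*y)_i),\quad Z(y)=F(y)-\E_hF(y).
\]
Our goal is to bound $\max_{y\in Y}|Z(y)|$. For $\tau>0$, let
\[
\mu_y(\tau)=\sum_j\min\{1,|\hat y_j|^2/\tau^2\}.
\]
This is a soft count of the frequencies at which $y$ has size at least $\tau$. It is nonincreasing in $\tau$, and $\mu_y(\tau/2)\le4\mu_y(\tau)$. We will see that both the concentration and the entropy at scale $\tau$ are proportional to $\mu_y(\tau)$.

\subsection{Smoothing at a single scale}
Put $\theta_j=\max\{0,1-\tau^2/|\hat y_j|^2\}$, with $\theta_j=0$ if $\hat y_j=0$. Let $y^\tau$ be the real vector with Fourier coefficients $\theta_j\hat y_j$, and let $\nu_y(\tau)=n^{-1}\sum_j(1-\theta_j^2)|\hat y_j|^2$. Since $(1-\theta_j)|\hat y_j|^2=\min\{\tau^2,|\hat y_j|^2\}$,
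\begin{equation}\label{eq:nu}
\tau^2\mu_y(\tau)/n\le\nu_y(\tau)\le2\tau^2\mu_y(\tau)/n .
\end{equation}
With $\Lambda_\nu(a)=\E\Lambda(a+\sqrt\nu g)$, define the smoothed average
\[
\Phi(y,\tau)=\frac1n\sum_i\Lambda_{\nu_y(\tau)}\big((h*y^\tau)_i\big).
\]

\begin{lemma}\label{lem:smooth}
For $y\ne0$ and $u>0$, we have $\Pro(|F(y)-\Phi(y,\tau)|>u)\le2\exp(-\mu_y(\tau)u^2)$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_y(\tau)$, and let $\Theta$ be the real symmetric circulant matrix with eigenvalues $\theta_j$. Using independent standard Gaussian vectors $h_0,h_1,h_2$, realize $h$ and a second standard Gaussian vector $h'$ as
\[
h=\Theta^{1/2}h_0+(I-\Theta)^{1/2}h_1,\qquad h'=\Theta^{1/2}h_0+(I-\Theta)^{1/2}h_2 .
\]
Let $F'(y)$ be $F(y)$ computed with $h'$. Given $h_0$, the vector $h*y$ is a fixed vector plus $h_1*z$, where $z=(I-\Theta)^{1/2}y$. Here $\fn z\le\tau$ and $\tn z^2=\tau^2\mu/n$, so Lemma \ref{lem:holder} applies with $p=n/\mu$. Since $F(y)$ and $F'(y)$ are independent and identically distributed given $h_0$,
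\[
\E\exp\big(\lambda(F(y)-F'(y))\big)\le\exp\big(\lambda^2/(4\mu)\big)\qquad\text{for all }\lambda\in\R .
\]
Given $h$, the vector $h'$ is Gaussian with mean $\Theta h$ and covariance $I-\Theta^2$. Thus $(h'*y)_i$ has conditional mean $(h*y^\tau)_i$ and conditional variance $\nu_y(\tau)$, and $\E[F'(y)\mid h]=\Phi(y,\tau)$. By Jensen's inequality, $F(y)-\Phi(y,\tau)$ obeys the same exponential moment bound. Chernoff's bound finishes the proof.
\end{proof}

Fix $\eps\in[1/n,1]$. For $1\le m\le n$, let $\tau_m(y)$ be the least $\tau\in\{1,2,4,\dots\}$ with $\mu_y(\tau)\le m$. If $\tau_m(y)>1$, then $\mu_y(\tau_m(y))\ge m/4$.

\begin{definition}
Two vectors $y,y'$ are $m$-neighbors if either $\tau_m(y)$ and $\tau_m(y')$ both exceed $n$, or they have a common value $\tau\le n$ and
\[
\fn{y-y'}\le\eps\tau,\qquad|\nu_y(\tau)-\nu_{y'}(\tau)|\le\eps\tau^2m/n .
\]
\end{definition}

\begin{lemma}\label{lem:incr}
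If $y,y'$ are $m$-neighbors and $u\ge1$, then $\Pro\big(|Z(y)-Z(y')|>C(\eps+u/\sqrt m)\big)\le Ce^{-u^2}$.
\end{lemma}
\begin{proof}
It suffices to prove the bound for $F(y)-F(y')$, because integrating it gives $|\E F(y)-\E F(y')|\le C(\eps+m^{-1/2})$. There are three cases.

Suppose both scales exceed $n$. Then they are at least $2n$, and \eqref{eq:nu} gives $\nu\ge n$ for each vector at its own scale. By Lemma \ref{lem:tv}, both smoothed averages are within $2e^{-n/2}\le\eps$ of $1/2$. Lemma \ref{lem:smooth} completes this case.

Suppose $\tau=1$. Then $|F(y)-F(y')|\le n^{-1/2}\tn{h*(y-y')}\le\eps n^{-1/2}\tn h$. By Gaussian concentration, $\tn h\le\sqrt n+2u$ except with probability $e^{-u^2}$.

Suppose $1<\tau\le n$. By Lemma \ref{lem:smooth}, we only need to compare $\Phi(y,\tau)$ with $\Phi(y',\tau)$. The map of the complex plane that equals $z$ for $|z|\le\tau$ and $\tau^2/\bar z$ otherwise is $1$-Lipschitz. Subtracting it from the identity shows that $\hat y_j\to\theta_j\hat y_j$ is $2$-Lipschitz. Hence $d=y^\tau-(y')^\tau$ satisfies $\fn d\le2\eps\tau$. It also has at most $2m$ nonzero Fourier coefficients. By Gaussian concentration, except with probability $e^{-u^2}$,
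\[
\tn{h*d}\le\sqrt n\tn d+2u\fn d\le C\eps\tau(\sqrt m+u).
\]
Both smoothing variances are at least $\nu_0=\tau^2m/(4n)$, and they differ by at most $4\eps\nu_0$. Lemma \ref{lem:tv} then gives
\[
|\Phi(y,\tau)-\Phi(y',\tau)|\le C\Big(\frac{\tn{h*d}}{\sqrt{n\nu_0}}+\eps\Big)\le C\eps\Big(1+\frac u{\sqrt m}\Big).\qedhere
\]
\end{proof}

\subsection{Counting classes of neighbors}
Let $S=C\log N\log^2n$ be as in Lemma \ref{lem:entropy}. We call $r$ \emph{regular} if the conclusion of that lemma holds for $X$ and the Fourier matrix, and if $\fn y^2\le C\tn y^2\log N$ for all $y\in Y$. By that lemma and \eqref{eq:flat}, $r$ is regular with probability at least $1-2/N$.

The next lemma is the source of the logarithmic dependence on $\omega$. It shows that the cost of halving a diameter does not depend on the scale.

\begin{lemma}\label{lem:halve}
Let $Y'\subset Y$ have $*$-diameter at most $2\tau$, and suppose $\mu_y(\tau)\le m$ for all $y\in Y'$. Then $Y'$ has Euclidean diameter at most $\tau\sqrt{8m/n}$. If $r$ is regular and $\alpha>0$, then $Y'$ can be split into at most $\exp(8Sm/(\alpha^2n))$ parts of $*$-diameter at most $\alpha\tau$.
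\end{lemma}
\begin{proof}
For $y,y'\in Y'$ and every $j$,
\[
|\hat y_j-\hat y_j'|^2\le4\min\{\tau^2,|\hat y_j|^2\}+4\min\{\tau^2,|\hat y_j'|^2\}.
\]
This follows from the diameter bound if either coefficient has modulus at least $\tau$, and from the triangle inequality otherwise. Summing over $j$ gives $n\tn{y-y'}^2\le8m\tau^2$. Now apply Lemma \ref{lem:entropy}.
\end{proof}

Put $Y_m=\{y\in Y:\mu_y(n)\le m\}$. This is the set of $y\in Y$ with $\tau_m(y)\le n$.

\begin{lemma}\label{lem:chain}
Fix a regular $r$ and $K\ge0$. Suppose that for every power of two $m\le n/4$, the set $Y_m$ can be split into at most $\exp(KSm/n)$ parts of $*$-diameter at most $2n$. Then, with probability at least $1-1/n$ over $h$,
\[
\max_{y\in Y}|Z(y)|\le C\log n\,\Big(\eps+\sqrt{S(K+\log n+\eps^{-2})/n}\Big).
\]
\end{lemma}
\begin{proof}
Let $m_0$ be the least power of two that is at least $n/\log N$. Then $m_0\le2n/\log N\le n/4$ and $Sm_0/n\ge\log^2n$. For each power of two $m\in[m_0,n/4]$, we partition $Y$ into classes of mutual $m$-neighbors.

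The vectors outside $Y_m$ form one class. For a power of two $\tau\le n$, consider the vectors with $\tau_m(y)=\tau$, starting from the assumed partition. Apply Lemma \ref{lem:halve} with $\alpha=1$ at the scales $n,n/2,\dots,2\tau$, and then with $\alpha=\eps$ at scale $\tau$. Finally, cut the range $[0,2\tau^2m/n]$ of $\nu_y(\tau)$ into at most $3/\eps$ intervals of length $\eps\tau^2m/n$. The total number of classes is at most
\[
1+\frac3\eps(1+\log_2n)\exp\Big((K+8\log_2n+8\eps^{-2})\frac{Sm}n\Big)\le e^{Bm},\qquad B=\frac{CS(K+\log n+\eps^{-2})}n .
\]

Let $Y^{(m)}$ contain one representative of each class, and put $Y^{(n/2)}=Y$. Since $|Y|\le N^2$, the bound $|Y^{(m)}|\le e^{Bm}$ also holds for $m=n/2$. Link each element of $Y^{(2m)}$ to its representative in $Y^{(m)}$. By Lemma \ref{lem:incr} with $u^2=3Bm$, the value of $Z$ changes by at most $C(\eps+\sqrt B)$ along all these links, except with probability $Ce^{-Bm}$.

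For the roots $y\in Y^{(m_0)}$, regularity lets us apply Lemma \ref{lem:holder} with $p=C\log N\le2Cn/m_0$, and $Z(0)=0$. Thus $|Z(y)|\le C\sqrt B$ for all roots, except with probability $2e^{-Bm_0}$. Each $y\in Y$ reaches a root in at most $\log_2n$ links. Since $Bm_0\ge\log^2n$, the failure probabilities sum to at most $1/n$.
\end{proof}

\section{On jittered modulation}
In Section \ref{sec:lower}, exact signs produced vectors $y$ with many huge coordinates and few nonzero frequencies. A modulation with a density makes such cancellations unlikely.

\begin{lemma}\label{lem:anti}
Let $r$ be jittered. With probability at least $1-1/N$, for every $y\in Y_{n/4}$ and every integer $a\ge1$, at most $8a^{-1}\log_2N$ coordinates of $y$ exceed $24n^32^a$ in absolute value.
\end{lemma}
\begin{proof}
For $1\le\ell\le n$, put $B_\ell=24n^3N^{8/\ell}$. If the conclusion fails for $y=D_rx$, then for some $\ell$ there are $\ell$ coordinates of $y$, and hence of $x$, that exceed $B_\ell$ in absolute value. There are at most $N^3$ pairs $(x,\ell)$. It is therefore enough to fix $x\in X$ and a set $J$ of $\ell$ coordinates with $|x_i|>B_\ell$, and to show that $y=D_rx$ satisfies $\Pro(\mu_y(n)\le n/4)\le N^{-4}$.

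Condition on the entries of $r$ outside $J$. The variables $(y_i)_{i\in J}$ are independent, with densities at most $n/B_\ell$. The real and imaginary parts of $\hat y_j$ are affine functions of them. Up to sign, their linear parts are
\[
c_j=(\cos(2\pi ij/n))_{i\in J},\qquad s_j=(\sin(2\pi ij/n))_{i\in J}.
\]
These vectors satisfy $\tn{c_j}^2+\tn{s_j}^2=\ell$ and $\sum_j(c_jc_j^*+s_js_j^*)=nI$.

Call $j$ quiet if $|\hat y_j|\le n$. If $\mu_y(n)\le n/4$, then all but at most $n/4$ frequencies are quiet. For any subspace of $\R^J$ of dimension at most $\ell/2$, the squared distances from it to the quiet $c_j,s_j$ then sum to at least $n\ell/2-n\ell/4$. So one of these squared distances is at least $1/8$. Choosing greedily, we find $q=\lceil\ell/2\rceil$ quiet vectors with Gram determinant at least $8^{-q}$.

Now fix any $q$-tuple of the vectors $c_j,s_j$ with Gram determinant at least $8^{-q}$. By the Cauchy--Binet formula, it has a $q\times q$ minor of absolute value at least $(8^{-q}2^{-\ell})^{1/2}\ge6^{-q}$. Integrating over the $q$ variables of this minor, the probability that the $q$ affine functions all lie in $[-n,n]$ is at most $(2n\cdot6\cdot n/B_\ell)^q$. A union bound over at most $(2n)^q$ tuples gives $(24n^3/B_\ell)^q\le N^{-4}$.
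\end{proof}

\begin{lemma}\label{lem:jitter}
If $r$ is regular and satisfies the conclusion of Lemma \ref{lem:anti}, then the hypothesis of Lemma \ref{lem:chain} holds with $K=C\log n$.
\end{lemma}
\begin{proof}
Put $t_a=2^{a+8}n^4$ and $a_0=\lfloor8\log_2N\rfloor+1$. No coordinate of a vector in $Y_m$ exceeds $24n^32^{a_0}$ in absolute value, so $Y_m$ has $*$-diameter at most $2t_{a_0}$.

For $a=a_0,\dots,1$, we split each part of $*$-diameter at most $2t_a$ into parts of $*$-diameter at most $t_a$. Fix $y_0$ in the part. For any $y$ in the part, write $y-y_0=z+w$, where $z$ is the restriction of $y-y_0$ to the coordinates at which $y$ or $y_0$ exceeds $24n^32^a$ in absolute value. Then $\fn w\le48n^42^a\le t_a/4$. By Lemmas \ref{lem:anti} and \ref{lem:halve},
\[
\|z\|_1^2\le\frac{16\log_2N}a\cdot\frac{8m\,t_a^2}n .
\]
Lemma \ref{lem:maurey} splits the vectors $z$ into at most $\exp(CSm/(an))$ groups of $*$-diameter at most $t_a/2$. This gives the required parts.

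Since $\log N\le n$, we have $\sum_{a\le a_0}1/a\le C\log n$. Another $O(\log n)$ applications of Lemma \ref{lem:halve} with $\alpha=1$ reduce the diameter from $t_1$ to $2n$.
\end{proof}

\section{Final proofs of the embedding guarantees}\label{sec:final}
By Lemma \ref{lem:sample} and Condition \ref{cond}, with probability at least $1-1/N$ the sampled average of $\psi$ is within $\delta/2$ of the average of $\bar\psi$ over all $n$ rows, for every pair in $T$. It remains to show that each of these \emph{full averages} is within $\delta/2$ of its Gaussian value.

When $\psi$ is arbitrary, we choose for each pair $x,x'\in T$ orthonormal vectors $u_1,u_2$ whose span contains the pair. Let $y_1,y_2$ be their images under $D_r$ in the case of $A$, and under $D_rHD_b$ in the case of $A_H$. The full average has the form
\begin{equation}\label{eq:plane}
\frac1n\sum_i\phi\big((h*y_1)_i,(h*y_2)_i\big)
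\end{equation}
for a deterministic function $\phi:\R^2\to[0,1]$. The Gaussian value is the mean of $\phi$ under $\mathcal N(0,I_2)$.

\subsection{Proof of Theorem \ref{thm:upper}}
For (a), the vectors $y_1,y_2$ are orthonormal. By \eqref{eq:flat}, with probability at least $1-1/N$ we have $\fn{y_1}^2+\fn{y_2}^2\le C\log N$ for all pairs. By Lemma \ref{lem:holder}, \eqref{eq:plane} then deviates from its Gaussian value by more than $\delta/2$ with probability at most $2\exp(-c\delta^2n/\log N)$. Under the hypothesis this is at most $N^{-3}$, and a union bound finishes the proof.

For (b), the error of the full average is $Z(y)$ with $y=\omega D_r(x-x')$. All $y\in Y$ satisfy $\fn y\le2\omega\sqrt n$. For regular $r$, at most $\log_2\omega$ applications of Lemma \ref{lem:halve} with $\alpha=1$ split $Y_m$ into parts of $*$-diameter at most $2n$. Hence Lemma \ref{lem:chain} applies with $K=8\log_2\omega$. Take $\eps=c\delta/\log n$, which is at least $1/n$ by Condition \ref{cond}. We obtain
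\[
\max_{y\in Y}|Z(y)|\le\frac\delta8+C\log^2n\sqrt{\frac{(\log\omega+\delta^{-2}\log^2n)\log N}n}\le\frac\delta4 ,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:remove}}
We start with (b). Lemmas \ref{lem:anti}, \ref{lem:jitter} and \ref{lem:chain}, with $\eps=c\delta/\log n$, give
\[
\max_{y\in Y}|Z(y)|\le\frac\delta8+C\delta^{-1}\log^3n\sqrt{\frac{\log N}n}\le\frac\delta4 .
\]
Moreover, $\E_hF(y)=\E\Lambda(\tn yg)$, and $D_r$ changes lengths by a factor in $[1-1/n,1]$. By Lemma \ref{lem:tv}, $\E_hF(y)$ is within $C/n\le\delta/4$ of the Gaussian value. This proves (b). The proof of (a) has two steps.

\medskip
\noindent{\bf $\bullet$ Flattening the spectrum with $b$ and $r$:}
Let $X$ now consist of the unit vectors $u_1$, $u_2$ and $(u_1+u_2)/\sqrt2$ for all pairs, and put $\mathcal W=HD_bX$. Define
\[
\eta_a=2^{-a}\sqrt{\frac S{n\log n}},\qquad E_a=4^{a+1}\log n,\qquad\text{so that}\qquad\eta_a\sqrt{E_a}=2\sqrt{S/n}.
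\]
Apply \eqref{eq:flat} and Lemma \ref{lem:entropy} to the modulation $b$ and the matrix $\sqrt nH$. With probability at least $1-2/N$, every $w\in\mathcal W$ has $\ino w\le\eta_0$, and for every $a\ge0$ there is an $\eta_a$-net $\mathcal W_a\subset\mathcal W$ in $\ell_\infty$ of size at most $e^{E_a}$. Fix such a $b$.

Let $a_1\le C\log n$ be the first index with $E_{a_1}\ge3\log N$, and take $\mathcal W_{a_1}=\mathcal W$. Starting from $w_{a_1}=w$, let $w_{a-1}\in\mathcal W_{a-1}$ be a fixed nearest point to $w_a$, and put $w_{-1}=0$. At level $a$ there are at most $e^{E_a}$ links $(w_a,w_{a-1})$. Each has $\ino{w_a-w_{a-1}}\le2\eta_a$ and $\tn{w_a\pm w_{a-1}}\le2$.

Apply Lemma \ref{lem:split} to each difference $w_a-w_{a-1}$, with the Fourier matrix and $t^2=32E_a$, and sum along the chain. With probability at least $1-1/n$, every $w\in\mathcal W$ satisfies
\begin{equation}\label{eq:dec}
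D_rw=w'+w'',\qquad\fn{w'}\le\kappa:=C\log^{3/2}n,\qquad\tn{w''}\le\alpha:=C\log n\sqrt{S/n}.
\end{equation}

We also need to control lengths. Put $\rho_i=\min\{r_i^2,6\log n\}$. Then $\E\rho_i=1-O(1/n)$, and $\rho_i=r_i^2$ for all $i$ with probability at least $1-1/n$. For a link at level $a$, the vector $(w_{a,i}^2-w_{a-1,i}^2)_i$ has Euclidean norm at most $4\eta_a$. By Hoeffding's inequality, except with probability $2e^{-2E_a}$,
\[
\Big|\sum_i(\rho_i-\E\rho_i)(w_{a,i}^2-w_{a-1,i}^2)\Big|\le C\eta_a\sqrt{E_a}\log n .
\]
Summing along the chain gives $|\tn{D_rw}^2-1|\le C\alpha\log n$ for all $w\in\mathcal W$, with probability at least $1-2/n$. By polarization, the Gram matrix of each pair $y_1,y_2$ is within $C\alpha\log n$ of $I_2$. The hypothesis makes $\alpha\log n\le C\log^3n\sqrt{\log N/n}$ as small a multiple of $\delta$ as we wish.

\medskip
\noindent{\bf $\bullet$ Concentration over $h$:}
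Fix such an $r$ and a pair. Let $J$ be the symmetric set of frequencies at which $\hat y_1$ or $\hat y_2$ exceeds $2\kappa$ in modulus. For $l=1,2$, write $y_l=z_l+q_l$, where $\hat q_l$ is the restriction of $\hat y_l$ to $J$. At a frequency in $J$, the larger of the two coefficients is at most twice the corresponding coefficient of its remainder $w''$ in \eqref{eq:dec}. Thus $\tn{q_l}^2\le8\alpha^2$. Also $\fn{z_l}\le2\kappa$, and the Gram matrix of $z_1,z_2$ is within $C\alpha\log n\le1/2$ of $I_2$.

The pairs $(h*z_1,h*z_2)$ and $(h*q_1,h*q_2)$ depend on orthogonal components of $h$, so they are independent. Condition on the second pair. By Lemma \ref{lem:holder} with $p=16\kappa^2$, the average \eqref{eq:plane} is within $\delta/4$ of its conditional mean, except with probability $2\exp(-c\delta^2n/\log^3n)\le N^{-3}$. By Lemma \ref{lem:tv}, the conditional mean differs from the Gaussian value by at most
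\[
C\alpha\log n+Cn^{-1/2}\big(\tn{h*q_1}+\tn{h*q_2}\big)\le C\alpha\big(\log n+n^{-1/2}\fn h\big).
\]
Finally, \eqref{eq:flat} with the all-ones vector gives $\fn h\le C\sqrt{n\log n}$ with probability at least $1-1/n$. On this event the last display is at most $\delta/4$ for every pair. A union bound completes the proof. \qed

\appendix
\section{Standard results}\label{app}

\begin{lemma}[Sampling]\label{lem:sample}
Fix $z,z'\in\R^n$ and $u>0$. With probability at least $1-4e^{-ku^2/2}$, the average $k^{-1}\sum_i\psi((Rz)_i,(Rz')_i,\xi_i)$ is within $u$ of $n^{-1}\sum_i\bar\psi(z_i,z_i')$.
\end{lemma}
\begin{proof}
Apply Hoeffding's inequality with deviation $u/2$, first to the dither given $R$ and then to $R$. The inequality is valid for sampling without replacement \cite{hoef}.
\end{proof}

\begin{lemma}[Total variation]\label{lem:tv}
For $\sigma\ge1$ and $a\in\R$, the law of $a+\sigma g$ modulo $2\pi$ is within total variation distance $2e^{-\sigma^2/2}$ of the uniform law. In dimension at most two, the total variation distance between $\mathcal N(a,\Gamma)$ and $\mathcal N(0,I)$ is at most $C(\tn a+\|\Gamma-I\|)$.
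\end{lemma}
\begin{proof}
The first law has density $1+2\sum_{l\ge1}e^{-l^2\sigma^2/2}\cos(l(t-a))$ relative to the uniform one. The second claim follows from Pinsker's inequality if $\|\Gamma-I\|\le1/2$, and is trivial otherwise.
\end{proof}

\begin{lemma}[Bounded functions of a Gaussian convolution]\label{lem:holder}
Let $y_1,\dots,y_d\in\R^n$ have an invertible Gram matrix $\Gamma$, and let $p\ge\sum_l\fn{y_l}^2/\lambda_{\min}(\Gamma)$. Put $G_i=((h*y_l)_i)_{l\le d}$. For measurable $\phi_i:\R^d\to[0,1]$, the variable $Q=n^{-1}\sum_i(\phi_i(G_i)-\E\phi_i(G_i))$ satisfies
\[
\E e^{\lambda Q}\le e^{\lambda^2p/(8n)}\quad(\lambda\in\R),\qquad\Pro(|Q|>u)\le2e^{-2nu^2/p}\quad(u>0).
\]
\end{lemma}
\begin{proof}
We use Theorem 1(i) of \cite{cdp}. It states that if centered, jointly Gaussian vectors $G_i$ have joint covariance at most $p$ times its block diagonal part, then $\E\prod_if_i(G_i)\le\prod_i(\E f_i(G_i)^p)^{1/p}$ for all measurable $f_i\ge0$. Here the joint covariance has norm at most $\sum_l\fn{y_l}^2$ and every diagonal block equals $\Gamma$, so the hypothesis holds. Take $f_i=\exp(\lambda(\phi_i-\E\phi_i(G_i))/n)$. Hoeffding's lemma bounds each factor by $\exp(\lambda^2p/(8n^2))$. The tail estimate follows from Chernoff's bound.
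\end{proof}

From now on, $W$ is a complex $n\times n$ matrix whose entries have modulus at most $1$. If $r$ is Rademacher, jittered or standard Gaussian, the subgaussian tail bound applied to real and imaginary parts gives
\begin{equation}\label{eq:flat}
\Pro\big(\ino{WD_rx}>t\tn x\big)\le4ne^{-t^2/4}.
\end{equation}

\begin{lemma}\label{lem:split}
Let $r$ be one of these three modulations, and fix $x\in\R^n$ and $t>0$. With probability at least $1-2e^{-t^2/16}$, there are real vectors $w,z$ such that
\[
D_rx=w+z,\qquad\ino{Ww}\le C\sqrt{\log n}\,\tn x,\qquad\|z\|_1\le t\tn x,\qquad\tn z\le t\ino x .
\]
\end{lemma}
\begin{proof}
The closed convex set $\mathcal K=\{v\in\R^n:\ino{WD_vx}\le C\sqrt{\log n}\tn x\}$ contains $r$ with probability at least $1/2$, by \eqref{eq:flat}. Hence $\Pro(\operatorname{dist}(r,\mathcal K)>t)\le2e^{-t^2/16}$. This is Talagrand's convex distance inequality \cite{tal} for independent entries in $[-1,1]$, and Gaussian concentration for normal entries. Let $v\in\mathcal K$ be nearest to $r$, and put $w=D_vx$ and $z=D_{r-v}x$.
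\end{proof}

\begin{lemma}[Maurey's method \cite{pisier}]\label{lem:maurey}
For $a,\eta>0$, the real $\ell_1$ ball of radius $a$ can be split into at most $\exp(Ca^2\eta^{-2}\log^2n)$ parts of diameter at most $\eta$ in the seminorm $\ino{W\cdot}$.
\end{lemma}
\begin{proof}
One part suffices if $\eta\ge2a$. Otherwise, write a point of the ball as the mean of a random vector with values in $\{0\}\cup\{\pm ae_i:i\in\Z_n\}$. By Hoeffding's inequality, the average of $q=\lceil Ca^2\eta^{-2}\log n\rceil$ independent copies is within $\eta/2$ of the point with positive probability. There are at most $(2n+1)^q$ such averages.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $X\subset\R^n$ be a fixed set of at most $N^3$ vectors, let $r$ be Rademacher or jittered, and put $S=C\log N\log^2n$ with $C$ large enough. With probability at least $1-1/N$, the following holds for all $\rho,\eta>0$. Every subset of $D_rX$ of Euclidean diameter at most $\rho$ can be split into at most $\exp(S\rho^2/\eta^2)$ parts of diameter at most $\eta$ in $\ino{W\cdot}$.
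\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:split} with $t=C\sqrt{\log N}$ to all differences of elements of $X$, and note that $\tn x\le2\tn{D_rx}$ for every $x$. Fix $y_0$ in the subset. Each of its elements $y$ then satisfies $y-y_0=w+z$, with $\ino{Ww}\le C_1\rho\sqrt{\log n}$ and $\|z\|_1\le C\rho\sqrt{\log N}$. If $\eta\le4C_1\rho\sqrt{\log n}$, the partition into singletons is small enough. Otherwise $\ino{Ww}\le\eta/4$, and we group the vectors $z$ into parts of diameter at most $\eta/2$ using Lemma \ref{lem:maurey}.
\end{proof}

\end{document}
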